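# A Short Correctness Proof for Modular Datalog Materialisation and Its Corrected Maintenance Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Motik, and Horrocks (2019) proposed a framework that computes and maintains the materialisation of a stratified datalog program by delegating groups of recursive rules to pluggable functions. We give a short, self-contained correctness proof that rests on one loop invariant and the minimality of the materialisation. We prove their materialisation theorem exactly as stated. Their main theorem, on incremental maintenance, is false for the pseudocode as printed. We make three local corrections to the pseudocode and prove the theorem for the corrected algorithm, for all stratified programs, all updates, and all functions that meet the original requirements. Small counterexamples show that none of the corrections can be omitted.

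## 1 Introduction

Datalog systems commonly store all consequences of their rules and facts. This set, the *materialisation*, is usually computed by seminaïve evaluation (Abiteboul, Hull, and Vianu 1995). When the facts change, the Delete/Rederive (DRed) algorithm (Gupta, Mumick, and Subrahmanian 1993) removes everything that may have lost its support and then restores what still holds. Its variant DRedᶜ (Hu, Motik, and Horrocks 2018) uses derivation counters to remove less.

Hu, Motik, and Horrocks (2019), henceforth HMH, made these algorithms modular. They divide the recursive rules into *modules*, which the algorithms access only through four functions. Their Theorem 4 states that modular materialisation is correct, and their Theorem 8 states the same for modular maintenance.

The existing arguments follow the computation round by round. To prove Theorem 4, HMH identify each module's output with a seminaïve iteration, and then use inductions over strata, rounds, inner seminaïve steps, and stages of the semantics. To prove Theorem 8, they characterise two bounds on overdeletion by four inductions, and then appeal to the correctness of DRed and DRedᶜ. The proof for DRedᶜ in turn tracks the rule instances considered in each iteration.

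The framework was developed further in a journal article (Hu, Motik, and Horrocks 2022). From it, Zhang et al. (2023) derive the correctness of a negation-free variant with one rule per module. We treat the 2019 formulation only. We have not examined the journal article's proofs, so we make no comparison with them and do not claim that our counterexamples apply there.

In this paper we replace the round-by-round analysis with three short claims. The first shows that a one-line invariant is preserved by the addition loop, which both algorithms share. The second shows that every fact surviving overdeletion is still true. The third shows that rederivation establishes the invariant. We use no result about DRed, DRedᶜ, or seminaïve evaluation. The tools are classical: least fixpoint induction (Tarski 1955; van Emden and Kowalski 1976) and a modular form of the folklore invariant of seminaïve evaluation.

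We obtain Theorem 4 of HMH unchanged, including its guarantee that no rule instance is considered twice. Theorem 8 cannot be proved verbatim, because the printed algorithm can lose true facts and retain false ones. We prove it with its original hypotheses and conclusion after correcting the algorithm in three places. We do not consider the particular modules that HMH give for transitive and symmetric–transitive closure. The complete proofs are in the appendix.

## 2 Preliminaries

A *fact* is a ground function-free atom, and a *dataset* is a finite set of facts. A rule $r$ has a head $h(r)$, positive body atoms $b^+(r)$, and negated body atoms $b^-(r)$. Each of its variables must occur in $b^+(r)$. A *program* $\Pi$ is a finite set of rules. An *instance* is a rule together with an assignment of constants to its variables.

An instance $\rho$ *fires in* $(X,Y)$ if $b^+(\rho)\subseteq X$ and $b^-(\rho)\cap Y=\emptyset$. It *fires in* $X$ if it fires in $(X,X)$. It *touches* $(\Delta^p,\Delta^n)$ if $b^+(\rho)$ meets $\Delta^p$ or $b^-(\rho)$ meets $\Delta^n$. We write $\Pi[X,Y]$ for the set of heads of the instances of $\Pi$ that fire in $(X,Y)$, and $\Pi[X,Y:\Delta^p,\Delta^n]$ for the heads of those that also touch $(\Delta^p,\Delta^n)$. An omitted $Y$ equals $X$, and an omitted $\Delta^n$ is empty.

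We fix a *stratification* $\lambda$, which assigns to each predicate a stratum in $\{1,\dots,S\}$. In each rule, the strata of the positive atoms are at most that of the head, and those of the negated atoms are strictly smaller. Let $O^s$ be the set of all facts of stratum $s$, and let $\Pi^s$ contain the rules whose head is of stratum $s$. Such a rule belongs to the *recursive* part $\Pi^s_r$ if it has a positive body atom of stratum $s$, and to the *nonrecursive* part $\Pi^s_{nr}$ otherwise.

The materialisation $\mathrm{mat}(\Pi,E)$ is obtained from $X=E$ by repeating $X:=X\cup\Pi^s[X]$ until nothing changes, for $s=1,\dots,S$ in turn. It is finite.

For a fixed $s$, we write $X\sqsubseteq Y$ if $X$ and $Y$ agree on all strata below $s$ and $X\cap O^s\subseteq Y$. We need two properties of the semantics.

**(P1)** If $X\sqsubseteq Y$, each instance of $\Pi^s$ that fires in $X$ fires in $Y$. For the negated atoms of $\Pi^s$, and for the entire bodies of $\Pi^s_{nr}$, only the strata below $s$ matter.

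**(P2)** The set $M=\mathrm{mat}(\Pi,E)$ contains $E$ and $\Pi[M]$. If $X\sqsubseteq M$ and $(E\cap O^s)\cup\Pi^s[X]\subseteq X$, then $M\cap O^s\subseteq X$.

Property (P1) and the first half of (P2) are immediate from the definitions. For the second half, the construction of $M$ enters stratum $s$ with a set $Y\sqsubseteq X$, and each step $Y:=Y\cup\Pi^s[Y]$ preserves this relation by (P1).

## 3 Motivation

Seminaïve evaluation keeps a set $U$ of processed facts and a set $\Delta$ of pending ones. It is complete because every immediate consequence of $U$ is processed or pending:

$$\Pi^s_r[U]\subseteq U\cup\Delta.$$

Once $\Delta$ is empty, $U$ is closed under the rules and (P2) applies. The round in which a fact was derived plays no role.

A module $\Pi^{s,i}_r$ is never shown the pending facts $\Delta_i$ that it has just produced. It must therefore have accounted for them already, which suggests the invariant

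$$\Pi^{s,i}_r[U\cup\Delta_i]\subseteq U\cup\Delta.$$

This inclusion is all that the addition loop needs to know about a module's past. It holds trivially when materialisation starts, and the task of rederivation is to make it hold after deletion. Two of the three defects in the printed algorithm occur where a module skips its own output without having accounted for it.

## 4 Framework

Each $\Pi^s_r$ is partitioned into modules $\Pi^{s,i}_r$ with $1\le i\le n(s)$. Definitions 1 and 3 are due to HMH, and "smallest" refers to inclusion.

HMH also attach side conditions to the arguments of the functions, such as $\Delta\subseteq I^p$, or that the last two arguments of Diff contain no head predicate of the module. Their algorithm violates the latter whenever a fact with such a predicate is overdeleted. We therefore apply the defining formulas to all arguments. If the side conditions are instead read as part of the hypotheses, our theorems hold a fortiori.

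### 4.1 Computing the Materialisation

**Definition 1.** Add *captures* a program $\Pi$ in a call $\mathrm{Add}[I^p,I^n,\Delta]$ if it returns the smallest $J$ such that $\Pi[I^p\cup J,I^n:\Delta\cup J]\subseteq I^p\cup J$.

The *seminaïve strategy* for Add starts from $J_0=\emptyset$ and $\Theta_0=\Delta$. It returns $J_k$ if $\Theta_k=\emptyset$, and otherwise performs the step

$$\Theta_{k+1}=\Pi[I^p\cup J_k,I^n:\Theta_k]\setminus(I^p\cup J_k),\qquad J_{k+1}=J_k\cup\Theta_{k+1}.$$

Algorithm 1 is the materialisation algorithm of HMH, with the working set renamed to $U$.

```
Algorithm 1  MAT-MOD(Π, λ, E)
 1  U := ∅
 2  for s = 1, …, S
 3      Δ_1 := … := Δ_n(s) := ∅
 4      Δ := (E ∩ O^s) ∪ Π^s_nr[U]
 5      while Δ ≠ ∅
 6          U := U ∪ Δ
 7          for each i:  Δ_i := Add^{s,i}[U, U, Δ \ Δ_i]
 8          Δ := Δ_1 ∪ … ∪ Δ_n(s)
```

**Theorem 2.** *If each $\mathrm{Add}^{s,i}$ captures $\Pi^{s,i}_r$ in all of its calls, then Algorithm 1 terminates with $U=\mathrm{mat}(\Pi,E)$. If these functions moreover use the seminaïve strategy, no rule instance is considered twice.*

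### 4.2 Incremental Updates

**Definition 3.** The other functions *capture* a program $\Pi$ in a call under the following conditions.

- $\mathrm{Diff}[I^p,\Delta^p,\Delta^n]$ returns $\Pi[I^p:\Delta^p,\Delta^n]$.
- $\mathrm{Red}[I^p,I^n,\Delta]$ returns the smallest $J$ such that $\Pi[(I^p\setminus\Delta)\cup J,I^n]\cap\Delta\subseteq J$.
- $\mathrm{Del}[I^p,I^n,\Delta,C_{nr}]$ returns any set between $J_l$ and $J_u$. Here $J_u$ is the smallest $J$ such that $\Pi[I^p,I^n:\Delta\cup J]\subseteq\Delta\cup J$, and $J_l$ is the smallest $J$ such that

$$\Pi[I^p,I^n:\Delta\cup J]\subseteq\Delta\cup J\cup\{F\mid C_{nr}(F)>0\}.\tag{1}$$

We call the result $J$ of a call to Del *closed* if it satisfies (1) for the arguments of that call. Both bounds are closed, but a set between them need not be. We do not assume that results are closed.

Algorithm 2 receives $I=\mathrm{mat}(\Pi,E)$, datasets $E^-$ and $E^+$ to delete and insert, and counters $C_{nr}$ that are *correct for* $E$. This means that $C_{nr}(F)$ is the number of nonrecursive instances with head $F$ that fire in $I$, plus one if $F\in E$. The algorithm collects removed facts in $D$ and added facts in $A$. Throughout, $U$ abbreviates the current value of $(I\setminus D)\cup A$.

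```
Algorithm 2  Corrected DRED^c-MOD(Π, λ, E, I, E⁻, E⁺, C_nr)
 9  D := A := ∅,   E⁻ := (E⁻ ∩ E) \ E⁺,   E⁺ := E⁺ \ E
10  for s = 1, …, S:  OVERDELETE;  REDERIVE-INSERT
11  E := (E \ E⁻) ∪ E⁺,   I := U

    procedure OVERDELETE
12      Δ_1 := … := Δ_n(s) := ∅
13      Δ := (E⁻ ∩ O^s) ∪ Π^s_nr[I : D\A, A\D]  and update C_nr
14      for each i:  Δ := Δ ∪ Diff^{s,i}[I, D\A, A\D]
15      optionally remove from Δ facts F with C_nr(F) > 0
16      while Δ ≠ ∅
17          for each i
18*             Γ_i := Δ \ Δ_i if Δ_i is known to be closed, else Δ
19              Δ_i := Del^{s,i}[I \ (D\A), I ∪ A, Γ_i, C_nr]
20          D := D ∪ Δ
21          Δ := Δ_1 ∪ … ∪ Δ_n(s)

    procedure REDERIVE-INSERT
22*     R := { F ∈ D ∩ O^s | C_nr(F) > 0 }
23      Δ := R ∪ (E⁺ ∩ O^s) ∪ Π^s_nr[U : A\D, D\A]  and update C_nr
24      for each i
25          Δ_i := Red^{s,i}[I, U, D\A]
26*         Δ := Δ ∪ Δ_i ∪ Diff^{s,i}[U ∪ Δ_i, A\D, D\A]
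27      while Δ ≠ ∅
28          A := A ∪ Δ
29          for each i:  Δ_i := Add^{s,i}[U, U, Δ \ Δ_i]
30          Δ := Δ_1 ∪ … ∪ Δ_n(s)
```

The starred lines are the corrections. The printed algorithm always uses $\Gamma_i=\Delta\setminus\Delta_i$, has $R=\emptyset$, and passes $U$ instead of $U\cup\Delta_i$ to Diff. In line 18 the choice $\Gamma_i=\Delta$ is always permitted, so closedness never has to be tested. Line 15 is the counter check of DRedᶜ. The printed algorithm omits it, and our proof covers both options.

HMH do not spell out the counter updates, so we do so here. Line 13 subtracts one for each fact of $E^-\cap O^s$, and one for the head of each instance that it enumerates. Line 23 adds one for each fact of $E^+\cap O^s$, and one for the head of each enumerated instance that does not fire in $I$.

**Theorem 4.** *Let $I=\mathrm{mat}(\Pi,E)$, let $C_{nr}$ be correct for $E$, and let $E'=(E\setminus E^-)\cup E^+$. If $\mathrm{Add}^{s,i}$, $\mathrm{Del}^{s,i}$, $\mathrm{Diff}^{s,i}$, and $\mathrm{Red}^{s,i}$ capture $\Pi^{s,i}_r$ in all of their calls, then Algorithm 2 terminates, updates $I$ to $\mathrm{mat}(\Pi,E')$, and leaves $C_{nr}$ correct for $E'$.*

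## 5 Necessity of the Corrections

The printed algorithm already fails without modules. Take the rule $p\to q$ with $\lambda(p)=1$ and $\lambda(q)=2$, and delete $q$ from $E=\{p,q\}$. Fact $q$ is overdeleted and never restored, although it follows from $p$.

Line 15 would fix this particular input, but it is not enough in general. Each example below undoes one correction and keeps the other two, and each fails with or without line 15. All predicates are nullary.

**Example 5 (line 22).** Take one stratum and the module $\{a\to b\}$, and delete $a$ from $E=\{a,b\}$. Del may return $J_u=\{b\}$, and Red then recovers nothing. Without $R$, the result is $\emptyset$ instead of $\{b\}$.

**Example 6 (line 18).** Take one stratum and the three modules

$$\{a\to b,\ \ b\to f,\ \ f\wedge c\to g\},\qquad\{a\to d\},\qquad\{d\to c\},$$

and delete $a$ from $E=\{a,b\}$. In the first round, the first module has $J_l=\emptyset$ and $J_u=\{b,f,g\}$, so it may return $\{f\}$. The second returns $\{d\}$.

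If $\Gamma_i$ is always $\Delta\setminus\Delta_i$, then $f$ is deleted in the second round without being shown to the first module. Fact $c$ reaches that module in the third round, when $f\wedge c\to g$ no longer fires. Thus $g$ survives, although the new materialisation is $\{b,f\}$.

**Example 7 (line 26).** Take the module $\{a\to b,\ e\to b,\ b\wedge p\to c\}$, with $p$ in stratum 1 and all other predicates in stratum 2. Let $E=\{a,e\}$, $E^-=\{a\}$, and $E^+=\{p\}$. Overdeletion in stratum 2 leaves $U=\{e,p\}$, and Red returns $\Delta_1=\{b\}$.

If Diff receives only $U$, it does not see the instance $b\wedge p\to c$. Neither does Add, which receives $\Delta\setminus\Delta_1=\emptyset$. Thus $c$ is never derived. Here the definitions determine every function's result uniquely, so no implementation of the modules avoids the error.

Two of the corrections have precedents. DRed restores overdeleted facts that are still explicit or nonrecursively derivable, and the variant of Zhang et al. (2023) passes all newly deleted facts to every module.

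## 6 Conclusion

We have proved the materialisation theorem of HMH as stated, and their maintenance theorem for an algorithm corrected in three places. The arguments use only the defining conditions of the module functions and the minimality of the materialisation. It would be interesting to see whether invariants of this kind also shorten the proofs for individual modules with internal state.

## A Appendix

### A.1 Proof of Theorem 2

Lines 5–8 and lines 27–30 act identically on $U$, $\Delta$, and the $\Delta_i$. We call them the *addition loop*.

**Claim 8.** *Let $M=\mathrm{mat}(\Pi,G)$ for a dataset $G$, and let each $\mathrm{Add}^{s,i}$ capture its module in all calls. Assume that, on entry to the addition loop for stratum $s$,*

$$U\sqsubseteq M\quad\text{and}\quad\textstyle\bigcup_i\Delta_i\subseteq\Delta\subseteq M\cap O^s,\tag{2}$$

$$(G\cap O^s)\cup\Pi^s_{nr}[M]\subseteq U\cup\Delta,\tag{3}$$

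$$\Pi^{s,i}_r[U\cup\Delta_i]\subseteq U\cup\Delta\quad\text{for each }i.\tag{4}$$

*Then the loop adds only facts of stratum $s$, has $\Delta\cap U=\emptyset$ after each round, and terminates with $U$ and $M$ agreeing on all strata up to $s$.*

*Proof.* We show that a round preserves (2)–(4). It replaces $U$ by $V=U\cup\Delta$, each $\Delta_i$ by $J_i=\mathrm{Add}^{s,i}[V,V,\Delta\setminus\Delta_i]$, and $\Delta$ by $\bigcup_iJ_i$. Clearly (3) is preserved and $V\sqsubseteq M$. By (P1) and (P2), the set $(M\cap O^s)\setminus V$ satisfies the inclusion of Definition 1, so it contains $J_i$. This gives (2) and the disjointness.

For (4), let an instance $\rho$ of module $i$ fire in $V\cup J_i$. If $b^+(\rho)$ meets $(\Delta\setminus\Delta_i)\cup J_i$, then $h(\rho)\in V\cup J_i$ by Definition 1. Otherwise $\rho$ fires in $U\cup\Delta_i$, and $h(\rho)\in V$ by (4).

By the disjointness, each round after the first adds a new fact of the finite set $M$ to $U$, so the loop terminates. At that point $\Delta$ and all $\Delta_i$ are empty. Then (3), (4), and (P1) give $(G\cap O^s)\cup\Pi^s[U]\subseteq U$, and (P2) gives $M\cap O^s\subseteq U$. ∎

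*Proof of Theorem 2.* Let $M=\mathrm{mat}(\Pi,E)$, and assume inductively that stratum $s$ starts with $U$ equal to the part of $M$ below $s$. Lines 3–4 establish (2) and (3) with $G=E$, by (P1) and (P2). The left-hand side of (4) is empty, since a recursive instance needs a fact of stratum $s$. Claim 8 completes the induction.

For the second statement, note that the nonrecursive rules are evaluated once and the modules are disjoint. So fix a module $i$. Each of its seminaïve steps considers only instances whose positive body lies in $W=I^p\cup J_k$ and meets $\Theta_k$. It suffices to show that $\Theta_k$ avoids the set $W$ of every earlier step.

Within one call this holds by construction. At the start of a round, the sets $W$ of all earlier calls lie in $U\cup\Delta_i$. The set $\Theta_0=\Delta\setminus\Delta_i$ avoids $U\cup\Delta_i$ because $\Delta\cap U=\emptyset$. Each later $\Theta_k$ avoids its superset $I^p=U\cup\Delta$. ∎

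### A.2 Proof of Theorem 4

Let $I'=\mathrm{mat}(\Pi,E')$. After line 9 we have $E^-=E\setminus E'$ and $E^+=E'\setminus E$. We show by induction that the following holds before stratum $s$ is processed:

> **(H)** $D\subseteq I$, all facts of $D\cup A$ lie below stratum $s$, and $U$ agrees with $I'$ below stratum $s$.

This is trivial for $s=1$, and for $s=S+1$ it gives $U=I'$. Fix $s\le S$ and assume (H).

As long as $D\subseteq I$, we have $D\setminus A=I\setminus U$ and $U\setminus I\subseteq A\setminus D\subseteq U$. We also have $I\setminus(D\setminus A)=I\cap U$ and $I\cup A=I\cup U$. These identities give three observations.

- **(a)** An instance that fires in $I$ touches $(D\setminus A,A\setminus D)$ if and only if it does not fire in $U$.
- **(b)** Let $U\subseteq X\subseteq U\cup I$. An instance that fires in $X$ but not in $I$ touches $(A\setminus D,D\setminus A)$, since it has a positive atom in $U\setminus I$ or a negated atom in $I\setminus U$.
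- **(c)** An instance fires in the pair $(I\setminus(D\setminus A),I\cup A)$ passed to Del if and only if it fires in both $I$ and $U$.

By (H) and (P1), an instance of $\Pi^s_{nr}$ fires in $U$ exactly when it fires in $I'$. By (a), the counters of stratum $s$ after line 13 therefore count membership in $E\cap E'$ and the nonrecursive instances that fire in both $I$ and $I'$. Let $P$ be the set of facts of stratum $s$ whose counter is then positive. By (P2), we have $P\subseteq I\cap I'$.

**Claim 9.** *OVERDELETE terminates, adds only facts of $I\cap O^s$ to $D$, and ends with $U\sqsubseteq I'$.*

*Proof.* The initial $\Delta$ lies in $I\cap O^s$ by (P2). So does each result of Del, because by (c) and (P2) this set satisfies the inclusion defining $J_u$. Hence the procedure changes $U$ only by removing facts of stratum $s$, and $U\cap O^s=(I\cap O^s)\setminus D$ throughout. A round with $\Delta\not\subseteq D$ enlarges $D$ within $I$. In any other round $\Delta$ avoids $U$, so every $J_u$ is empty by (c) and the loop stops.

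We next show that, at the end of the procedure,

$$h(\rho)\in D\cup P\ \text{ for each instance }\rho\text{ of }\Pi^s\text{ that fires in }I\text{ but not in }U.\tag{5}$$

If $\rho$ does not fire in the initial $U$, then by (a) line 13 or 14 puts $h(\rho)$ into $\Delta$, and line 15 can remove it only if it is in $P$.

Otherwise, consider the round in which $\rho$ stops firing in $U$. Then $b^+(\rho)$ meets that round's $\Delta\subseteq O^s$, so $\rho$ belongs to some module $i$. By (c), it fires in the pair passed to Del in this and every earlier round.

- If $b^+(\rho)$ meets $\Gamma_i$, the lower bound of this round's call gives $h(\rho)\in\Gamma_i\cup J_l\cup P$.
- If not, then by line 18 the set $b^+(\rho)$ meets the result of the module's previous call, and that result is closed. By (1), $h(\rho)$ is in that call's third argument, in its result, or in $P$.

All third arguments and results of Del end up in $D$, which proves (5).

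Now let $Z=(U\cap O^s)\setminus I'$ be the set of false survivors. It lies in $I$ and avoids $D\cup P\cup I'$. We check the hypotheses of (P2) for $X=I\setminus Z\sqsubseteq I$.

A fact of $E\cap O^s$ lies in $E'\subseteq I'$ or in $E^-\cap O^s\subseteq D\cup P$, so it is in $X$. Next, let an instance $\rho$ of $\Pi^s$ fire in $X$. Then it fires in $I$, so $h(\rho)\in I$. If $\rho$ does not fire in $U$, then $h(\rho)\in D\cup P$ by (5). If it does, then it fires in $U\setminus Z\sqsubseteq I'$, so $h(\rho)\in I'$. In both cases $h(\rho)\in X$.

Thus (P2) gives $I\cap O^s\subseteq X$. Hence $Z=\emptyset$, that is, $U\sqsubseteq I'$. ∎

**Claim 10.** *Conditions (2)–(4) hold with $G=E'$ and $M=I'$ when line 27 is first reached for stratum $s$.*

*Proof.* Lines 22–26 do not change $U$, and $R=P\cap D$. The set $\Delta_i$ is the smallest $J$ such that

$$\Pi^{s,i}_r[(I\cap U)\cup J,\,U]\cap(I\setminus U)\subseteq J.\tag{6}$$

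*Condition (2).* Claim 9 gives $U\sqsubseteq I'$. Let $K=I\cap I'\cap O^s$. Since $U\cup K\sqsubseteq I'$, properties (P1) and (P2) show that $K$ satisfies (6). Hence $\Delta_i\subseteq K$ and $U\cup\Delta_i\sqsubseteq I'$. The set $\Delta$ contains every $\Delta_i$. Each of its other facts lies in $P$, lies in $E^+\cap O^s$, or is the head of an instance of $\Pi^s$ that fires in $U$ or in some $U\cup\Delta_i$. All such facts are in $I'\cap O^s$.

*Condition (3).* A fact of $E'\cap O^s$ is in $P$ or in $E^+\cap O^s\subseteq\Delta$. An instance of $\Pi^s_{nr}$ that fires in $I'$ fires in $U$. If it also fires in $I$, its head is in $P$. If not, line 23 puts its head into $\Delta$ by (b). Finally, $P\subseteq(I\setminus D)\cup R\subseteq U\cup\Delta$.

*Condition (4).* Let an instance $\rho$ of module $i$ fire in $U\cup\Delta_i$. If it does not fire in $I$, then (b) applies because $\Delta_i\subseteq I$, and line 26 puts $h(\rho)$ into $\Delta$. If it does fire in $I$, then $h(\rho)\in I$ and $\rho$ fires in $((I\cap U)\cup\Delta_i,U)$. Then (6) gives $h(\rho)\in U\cup\Delta_i\subseteq U\cup\Delta$. ∎

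*Proof of Theorem 4.* By Claims 9, 10, and 8, the processing of stratum $s$ terminates and establishes (H) for $s+1$. Hence line 11 sets $I$ to $I'$.

It remains to check the counters of stratum $s$. After line 13 they count membership in $E\cap E'$ and the nonrecursive instances that fire in both $I$ and $I'$. Line 23 adds membership in $E'\setminus E$ and, by (b), exactly the nonrecursive instances that fire in $I'$ but not in $I$. The counters are therefore correct for $E'$. ∎
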